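# ESTIMATION OF GÂTEAUX DERIVATIVES FROM ALIGNED PAIRS OF GAUSSIAN CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Müller and Yao estimate the derivative of a regression functional from pairs of curves that lie in a small ball and whose difference is nearly parallel to an eigenfunction. Their consistency theorem assumes Fréchet differentiability. A Lipschitz functional can lack this property almost everywhere, although it has a Gâteaux derivative almost everywhere. We determine when the estimator finds the Gâteaux derivative, by determining where the pairs lie. We assume a Gaussian predictor with a growth condition on its effective dimension, a kernel bounded away from zero on its support, and deterministic bandwidths that are not too small. In this setting we give necessary and sufficient conditions for consistency for all Lipschitz functionals, both at a fixed typical curve and at a random curve. Under polynomial decay of the eigenvalues the pairs collect at the two poles of the ball, and the estimator becomes a central difference. Under exponential decay they lie at an explicit angle to the axis. In both cases the derivative of every Lipschitz functional is recovered at almost every curve. Under polynomial decay, local linear regression does not have this property.

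## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model

$$Y=g(X)+\varepsilon, \tag{1}$$

where $X$ is a random element of $L_2[0,1]$ and $\varepsilon$ is an error. The functional $g$ has Gâteaux derivative $g_x$ at $x$ if $g_x$ is a bounded linear functional and, for each fixed $y$,

$$g(x+\delta y)=g(x)+\delta\,g_xy+o(\delta)\qquad\text{as }\delta\to0. \tag{2}$$

It is Fréchet differentiable at $x$ if (2) holds uniformly in $\|y\|\le1$. Hall, Müller and Yao (2009) define the functional derivative by (2). They estimate it from differences of nearby curves, and their consistency theorem assumes the Fréchet property.

For Lipschitz functions on $\mathbb R^d$ the two notions coincide. In a function space they do not. With respect to any nondegenerate Gaussian law, a Lipschitz functional is Gâteaux differentiable almost everywhere [Aronszajn (1976), Phelps (1978)]. Yet it may be Fréchet differentiable only on a null set [Preiss and Tišer (1995), Matoušek and Matoušková (1999)]. We therefore ask whether the estimator recovers the derivative as defined by (2).

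Later work on functional derivatives assumes more structure or more smoothness. Müller and Yao (2010) use an additive model. Ferraty and Nagy (2022) obtain rates for a local linear estimator when $g$ is twice differentiable. For estimation of $g$ itself, and the role of small ball probabilities, see Ferraty, Mas and Vieu (2007) and Mas (2012).

There is reason to expect difficulty. Averages over small balls can violate the Lebesgue density theorem for Gaussian laws [Preiss (1981)], with consequences for nearest neighbor methods [Cérou and Guyader (2006)]. Spectral conditions for the differentiation theorem are given by Tišer (1988) and in the recent preprint arXiv:2612.15441. Those results concern averages of a fixed function over a ball. Here the average is over pairs, and it is divided by a quantity that tends to zero.

We work with the Karhunen–Loève expansion of a centered Gaussian predictor,

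$$X=\sum_{k\ge1}\theta_k^{1/2}\zeta_k\psi_k . \tag{3}$$

The $\zeta_k$ are independent standard normal variables, the $\psi_k$ form an orthonormal basis, and $\theta_1\ge\theta_2\ge\cdots>0$ are summable. We write $y_k=\langle y,\psi_k\rangle$ for any curve $y$. The target is $\gamma_{xj}=g_x\psi_j$, with $j$ fixed.

Two mechanisms turn out to produce consistency. Alignment can push the pairs onto the line $x+\mathbb R\psi_j$. Alternatively, the pairs can stay away from the line, but in directions in which a Lipschitz functional hardly changes near a typical curve. Each mechanism is measured by an explicit series in the eigenvalues, and these series give exact criteria.

The estimator and the two series are introduced in Section 2. The main results are in Section 3, and they are applied to specific eigenvalue sequences in Section 4. Proofs are in Section 5.

## 2. Estimation procedure

Let $\hat\psi_j$ be the $j$th eigenfunction of the sample covariance, with sign chosen so that $\langle\hat\psi_j,\psi_j\rangle\ge0$. For $i_1\ne i_2$, put

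$$\hat\xi_{i_1i_2}=\langle X_{i_1}-X_{i_2},\hat\psi_j\rangle,\qquad Q_{i_1i_2}=1-\hat\xi_{i_1i_2}^2/\|X_{i_1}-X_{i_2}\|^2 .$$

Given a kernel $K$ and bandwidths $h_1,h_2$, the ordered pair $(i_1,i_2)$ receives weight

$$K\Big(\frac{\|X_{i_1}-x\|}{h_1}\Big)K\Big(\frac{\|X_{i_2}-x\|}{h_1}\Big)K\Big(\frac{Q_{i_1i_2}}{h_2}\Big)I(\hat\xi_{i_1i_2}>0).$$

Let $\hat E$ denote the average over pairs with these weights. The estimator of Hall, Müller and Yao (2009) is

$$\hat\gamma_{xj}=\hat E(Y_{i_1}-Y_{i_2})\big/\hat E(\hat\xi_{i_1i_2}). \tag{4}$$

We call $x+\mathbb R\psi_j$ the *axis* and $x\pm h_1\psi_j$ the *poles*. A property holds *for most pairs* if the share of the total weight carried by pairs with that property tends to 1 in probability.

The two curves of a pair are within $h_1$ of $x$. Orthogonally to the axis, they are within a distance of order $h_1h_2^{1/2}$ of each other. To compare the design at these two scales, define

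$$N(\lambda)=\sum_k\frac{\lambda\theta_k}{1+\lambda\theta_k},\qquad r(\lambda)^2=\frac{N(\lambda)}{\lambda},\qquad d\{r(\lambda)\}=N(\lambda). \tag{5}$$

As $\lambda\to\infty$, $N$ increases to infinity and $r$ decreases to zero. Thus (5) defines $d(u)$ for small $u$. It is the effective dimension of $X$ at resolution $u$. Put $d_1=d(h_1)$ and $d_2=d(h_1h_2^{1/2})$. Finally, let $\lambda_n$ solve

$$\sum_k\frac{\theta_k}{h_2+\lambda_n\theta_k}=h_1^2, \tag{6}$$

and define the lengths $\omega_n\le\rho_n\le h_1$ by

$$\rho_n^2=\sum_k\frac{\theta_k}{1+\lambda_n\theta_k}=r(\lambda_n)^2,\qquad \omega_n^2=\sum_k\frac{\theta_k}{(1+\lambda_n\theta_k)^2}=N'(\lambda_n). \tag{7}$$

## 3. Theoretical results

### 3.1. Location of the pairs

**Assumption 1.**

(a) $X$ is given by (3), and $\theta_j$ is a simple eigenvalue.

(b) For some $A>0$ and $0<b<1$, $N(t\lambda)\le At^bN(\lambda)$ whenever $t,\lambda\ge1$.

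(c) The errors are independent of the predictors and identically distributed, with zero mean and finite variance.

(d) $K$ vanishes outside $[0,1]$ and is bounded away from zero and infinity on $[0,1]$.

**Assumption 2.** The bandwidths are deterministic, $h_1,h_2\to0$, and $P(\|X\|\le h_1h_2^{1/2})=n^{-o(1)}$.

Assumption 1(b) holds for polynomially and exponentially decaying eigenvalues; see Section 4. Some condition like Assumption 2 is needed. If the probability there is smaller than every power of $n$, then by (13) below the expected number of pairs in the ball that are aligned with $\psi_j$ tends to zero.

We call a curve $x$ *regular* if

$$k^{-1}\sum_{l\le k}x_l^2/\theta_l\to\ell<\infty\qquad\text{as }k\to\infty. \tag{8}$$

Almost every realization of $X$ is regular, with $\ell=1$. The mean curve is regular, with $\ell=0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $x$ be regular. Then (4) is well defined with probability tending to 1.*

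(a) *We have*

$$\hat E\big(\|X_{i_1}-x-h_1\psi_j\|+\|X_{i_2}-x+h_1\psi_j\|\big)=O_p(\rho_n).$$

*There is $c>0$ such that, for most pairs, $\hat\xi_{i_1i_2}\ge ch_1$ and both curves are at distance at least $c\rho_n$ from the axis.*

(b) *Suppose that $N$ is slowly varying at infinity, and let $\epsilon>0$. For most pairs, the angles that $X_{i_1}-x$ and $x-X_{i_2}$ make with $\psi_j$ are within $\epsilon$ of $\arctan\{(d_1/d_2)^{1/2}\}$.*

Hence the pairs collect at the poles exactly when $\rho_n=o(h_1)$, which is equivalent to $d_1=o(d_2)$. As a heuristic, consider pairs whose separation along the axis is $2\tau$. Fitting into the ball contributes a factor $(h_1^2-\tau^2)^{d_1/2}$ to their frequency, and fitting into the alignment cone contributes $\tau^{d_2}$. In finite dimensions $d_1=d_2$. For functional data $d_2$ can be much larger than $d_1$, and then $\tau$ is driven to $h_1$.

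### 3.2. Consistency at a given curve

For $0<\alpha\le1$, we say that $g$ is $\alpha$-Hölder if $|g(y)-g(y')|\le C\|y-y'\|^\alpha$ for all $y,y'$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $x$ be regular, and let $0<\alpha\le1$.*

(a) *For every $\alpha$-Hölder $g$,*

$$\hat\gamma_{xj}=\frac{g(x+h_1\psi_j)-g(x-h_1\psi_j)}{2h_1}+O_p\Big(\frac{\rho_n^\alpha}{h_1}\Big). \tag{9}$$

(b) *There are $c>0$ and an $\alpha$-Hölder $g$ such that $P(\hat\gamma_{xj}\ge c\rho_n^\alpha/h_1)\to1$, although $g$ vanishes on the axis and on an initial segment of every ray from $x$.*

*Consequently, $\hat\gamma_{xj}\to\gamma_{xj}$ in probability for every $\alpha$-Hölder $g$ that is Gâteaux differentiable at $x$ if and only if $\rho_n^\alpha=o(h_1)$.*

No differentiability is assumed in (9), and part (b) shows that the order of the remainder is exact. Here and below, the functional in a counterexample may depend on the bandwidth sequences.

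### 3.3. Consistency at a random curve

Let $X_0$ be a copy of $X$, independent of the data. A fixed Lipschitz functional cannot always behave as in Theorem 2(b) around a positive proportion of curves. At a random curve, the criterion involves the smaller length $\omega_n$.

**Theorem 3.** *Let Assumption 1 hold.*

(a) *Under Assumption 2, $\hat\gamma_{X_0j}-\gamma_{X_0j}\to0$ in probability for every Lipschitz $g$ if and only if $\omega_n=o(h_1)$.*

(b) *Suppose that $N$ is slowly varying and $N(\lambda)/\log\log\lambda\to\infty$. For every Lipschitz $g$, almost every curve $x$ has the following property: $\hat\gamma_{xj}\to\gamma_{xj}$ in probability for all bandwidths satisfying Assumption 2.*

### 3.4. Comparison with local linear regression

Let $\tilde\gamma_{xj}$ be the coefficient $\beta_j$ obtained by minimizing

$$\sum_i\Big\{Y_i-\beta_0-\sum_{k=1}^J\beta_k\langle X_i-x,\psi_k\rangle\Big\}^2K(\|X_i-x\|/h).$$

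This is the estimator of Ferraty and Nagy (2022), supplied with the true eigenfunctions.

**Theorem 4.** *Let Assumption 1 hold with $\theta_k\asymp k^{-a}$, $a>1$. Let $h\to0$ and $J$ be deterministic, with $P(\|X\|\le h)=n^{-o(1)}$ and $j\le J\le h^{-C}$ for some $C$. There are a Lipschitz $g$ and $c>0$ such that*

$$\limsup_{n\to\infty}P(|\tilde\gamma_{X_0j}-\gamma_{X_0j}|>c)>0 .$$

The condition on $J$ includes the range $J=o(h^{-2})$ used by Ferraty and Nagy. We make no claim that (4) is minimax optimal. One could also difference two local averages placed at the poles by hand. Theorems 1 and 2 say when (4) does this by itself.

## 4. Application to specific eigenvalue sequences

The behavior of $N$ in the examples below follows from the identity

$$N(\lambda)=\int_0^\infty\#\{k:\lambda\theta_k\ge t\}\,(1+t)^{-2}\,dt .$$

Throughout this section, Assumptions 1(a), (c) and (d) are in force.

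Suppose first that $\theta_k\asymp k^{-a}$ with $a>1$; Brownian motion has $a=2$. Then $N(\lambda)\asymp\lambda N'(\lambda)\asymp\lambda^{1/a}$, so Assumption 1(b) holds and $d(u)\asymp u^{-2/(a-1)}$. By (13), Assumption 2 says that $h_1,h_2\to0$ and $h_1^2h_2(\log n)^{a-1}\to\infty$. From (6) and (7),

$$\rho_n\asymp\omega_n\asymp h_1h_2^{1/(2a)} .$$

**Corollary 1.** *Let $\theta_k\asymp k^{-a}$ with $a>1$, and let Assumption 2 hold. For every Lipschitz $g$, the estimator (4) is consistent at every regular curve at which $g$ is Gâteaux differentiable, and hence almost everywhere. At a given regular curve, it is consistent for all $\alpha$-Hölder $g$ that are Gâteaux differentiable there if and only if $h_2=o(h_1^{2a(1-\alpha)/\alpha})$.*

Suppose next that $\log\theta_k=-Bk^\beta+o(k^\beta)$ with $B,\beta>0$, the family studied by Hall, Müller and Yao (2009). Then $N(\lambda)\sim(B^{-1}\log\lambda)^{1/\beta}$, so Assumption 1(b) holds and $d(u)\sim(2B^{-1}|\log u|)^{1/\beta}$. Assumption 2 says that $h_1,h_2\to0$ and $|\log(h_1h_2)|=o\{(\log n)^{\beta/(\beta+1)}\}$. Moreover,

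$$\frac{d_1}{d_2}\sim\Big(1+\frac{\log h_2}{2\log h_1}\Big)^{-1/\beta}.$$

If $\log h_2=o(\log h_1)$, the pairs therefore lie at $45^\circ$ to the axis.

**Corollary 2.** *Let $\log\theta_k=-Bk^\beta+o(k^\beta)$, and let Assumption 2 hold. For every Lipschitz $g$, the estimator (4) is consistent at almost every curve. At a given regular curve, it is consistent for all Lipschitz $g$ that are Gâteaux differentiable there if and only if $\log h_2/\log h_1\to\infty$.*

Fast decay alone does not give the first assertion. Take $j=1$ and $\theta_k=\exp(-4^i)$ for $2^i\le k<2^{i+1}$, $i\ge0$. Then $\log\theta_k\asymp-k^2$ and $N(\lambda)\asymp(\log\lambda)^{1/2}$. Let $i=i(n)\to\infty$, put $\lambda_n=\exp(4^i)$ and $h_2=1/i$, and define $h_1$ by (6). Assumption 2 holds if $i$ grows slowly enough. Here $h_1^2\asymp2^i/\lambda_n$ and $\omega_n^2\ge2^i/(4\lambda_n)$. By Theorem 3(a), the estimator is inconsistent at a random curve for some Lipschitz $g$.

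## 5. Additional results and proofs

We write $h=h_1$, $\rho=\rho_n$, $\psi=\psi_j$ and $y_\perp=y-y_j\psi$. Positive constants $c,C$ may change from line to line, and depend on a regular curve $x$ only through $\ell$. Inequalities are asserted for large $n$, large $\lambda$ or small $u$, with thresholds that may depend on $x$.

We use two standard facts. Gaussian measures are log-concave [Borell (1974)]. If $Z$ is Gaussian with covariance operator of norm at most $\sigma^2$, and $f$ is 1-Lipschitz, then

$$E\exp[t\{f(Z)-Ef(Z)\}]\le\exp(t^2\sigma^2/2)\qquad\text{for all real }t; \tag{10}$$

see Ledoux (2001).

### 5.1. Bounds on small ball probabilities

Assumption 1(b) gives $t^{-1}\le r(t\lambda)^2/r(\lambda)^2\le At^{b-1}$ for $t,\lambda\ge1$. Hence $r(\lambda)\asymp r(\lambda')$ if and only if $\lambda\asymp\lambda'$. Since $N(t\lambda)\le tN(\lambda)$, it follows that $d(u/2)\le Cd(u)$.

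If $N$ is slowly varying, then $d$ is slowly varying at zero. In that case concavity also gives $\lambda N'(\lambda)\le2\{N(\lambda)-N(\lambda/2)\}$, so that $N'(\lambda)=o\{r(\lambda)^2\}$.

Equation (6) says that $r(\lambda_n/h_2)=hh_2^{1/2}$. Writing $D=d(\rho)$, we obtain

$$d_2=\lambda_nh^2,\qquad D=\lambda_n\rho^2\to\infty,\qquad d_1\le D\le d_2,\qquad hh_2^{1/2}=o(\rho). \tag{11}$$

Along a subsequence on which $\rho\asymp h$, we have $d_1\asymp D\asymp d_2$. Thus $\rho=o(h)$ if and only if $d_1=o(d_2)$.

Fix a regular $x$. We treat two cases together:

- $Z=X$, $R=\|Z-x\|$ and $v=1$;
- $Z$ has the law of $2^{-1/2}X_\perp$, $R=\|Z-x_\perp\|$ and $v=1/2$.

Put $F(u)=P(R\le u)$. As is usual for small ball problems [see Lifshits (1997)], we tilt the law of $Z$. Let $P_\lambda$ have density proportional to $\exp\{-\lambda R^2/(2v)\}$, and put $a_k=a_k(\lambda)=\lambda\theta_k/(1+\lambda\theta_k)$. Under $P_\lambda$ the coordinates of $Z$ are independent and normal, with means $a_kx_k$ and variances $v\theta_k(1-a_k)\le v/\lambda$. In the second case the coordinate $k=j$ is omitted.

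The sequences $a_k$ and $a_k^2$ are nonincreasing in $k$ and bounded by 1. Summation by parts and (8) show that both $\sum_k(x_k^2/\theta_k-\ell)a_k$ and $\sum_k(x_k^2/\theta_k-\ell)a_k^2$ are $o\{N(\lambda)\}$. Subtracting and dividing by $\lambda$ gives

$$\sum_k\frac{x_k^2}{(1+\lambda\theta_k)^2}=\ell N'(\lambda)+o\{r(\lambda)^2\}. \tag{12}$$

Therefore $m(\lambda)=E_\lambda R^2$ satisfies

$$m(\lambda)=\{v+o(1)\}r(\lambda)^2+\ell N'(\lambda)\asymp r(\lambda)^2 .$$

**Lemma 1.** *Let $F'$ be the right derivative of $F$. As $u\to0$, $uF'(u)/F(u)\asymp d(u)$. If $N$ is slowly varying, then $uF'(u)/F(u)\sim d(u)$.*

*Proof.* The function $F$ is positive and log-concave. Given $u$, define $\lambda$ by $\lambda u^2/v=1+uF'(u)/F(u)$. Then $\lambda\to\infty$ as $u\to0$. Let $V$ have density $e^{-\Phi(s)}$ proportional to $sF(s)\exp\{-\lambda s^2/(2v)\}$, $s>0$.

We have $\Phi'(u)=0$, and $\Phi(s)-\lambda s^2/(2v)$ is convex. Integration by parts gives

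$$1=E\{\Phi'(V)(V-u)\}\ge(\lambda/v)E(V-u)^2 .$$

By Fubini's theorem, $V^2$ is distributed as $R^2$ under $P_\lambda$ plus an independent exponential variable with mean $2v/\lambda$. Hence

$$\big|\{\lambda m(\lambda)/v+2\}^{1/2}-(\lambda u^2/v)^{1/2}\big|\le1 .$$

Since $\lambda m(\lambda)\asymp N(\lambda)\to\infty$, we get $u^2\sim m(\lambda)\asymp r(\lambda)^2$ and

$$uF'(u)/F(u)\sim\lambda m(\lambda)/v\asymp N(\lambda)=d\{r(\lambda)\}\asymp d(u).$$

Under slow variation, both signs $\asymp$ in the last display can be replaced by $\sim$. ∎

Integrating, we find that for a small fixed $u_0$,

$$-\log F(u)\asymp\int_u^{u_0}d(s)\,\frac{ds}{s}. \tag{13}$$

The integral is at least $c\max\{d(u),|\log u|\}$, and its order is unchanged when $u$ is halved. The case $Z=X$, $x=0$ is included in (13). So Assumption 2 implies that, for each of the functions $F$ above and each $c>0$,

$$d_2=o(\log n),\qquad hh_2^{1/2}=n^{-o(1)},\qquad F(chh_2^{1/2})=n^{-o(1)}. \tag{14}$$

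For $0<\delta\le1/3$, define the shell $S_\lambda=\{|R/m(\lambda)^{1/2}-1|\le\delta\}$.

**Lemma 2.** *For large $\lambda$, all 1-Lipschitz $f$ and all $y>0$,*

$$P\{|f(Z)-E_\lambda f(Z)|>y\mid S_\lambda\}\le4\exp\big[\lambda\{4\delta m(\lambda)-y^2\}/(2v)\big].$$

*Proof.* On $S_\lambda$, the density of $P_\lambda$ varies by a factor of at most $\exp\{4\delta\lambda m(\lambda)/(2v)\}$. By (10), the deviation has $P_\lambda$-probability at most $2\exp\{-\lambda y^2/(2v)\}$. Also $\operatorname{var}_\lambda(R)\le v/\lambda=o\{m(\lambda)\}$, so $P_\lambda(S_\lambda)\ge1/2$. ∎

The function $m$ is decreasing, and $m(\lambda)\le(1+\delta)^2m\{(1+\delta)\lambda\}$. Consequently any range $cr(\lambda_n)\le R\le Cr(\lambda_n)$ is covered by the shells with $\lambda$ in

$$\Lambda_n=\{(1+\delta)^i:i\ge1\}\cap[\lambda_n/C_0,\,C_0\lambda_n], \tag{15}$$

where $C_0$ does not depend on $\delta$. For fixed $\delta$, the cardinality of $\Lambda_n$ is bounded.

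### 5.2. Proof of Theorem 1

*Step 1: two events.* Put $M=(X_1+X_2)/2$ and $W=(X_1-X_2)/2$. The four variables

$$\mu=M_j-x_j,\qquad\tau=W_j,\qquad Z=M_\perp,\qquad W_\perp$$

are independent. The curves $X_1-x$ and $X_2-x$ equal $(\mu\pm\tau)\psi+(Z-x_\perp)\pm W_\perp$. We use the same symbols for any pair $(i_1,i_2)$. Let $F$ and $G$ be the distribution functions of $R=\|Z-x_\perp\|$ and $\|W_\perp\|$. Section 5.1 applies to both, with $v=1/2$.

Since $\theta_j$ is simple, $\|\hat\psi_j-\psi\|=O_p(n^{-1/2})$ [Dauxois, Pousse and Romain (1982)]. We may therefore work on the event that the angle between $\hat\psi_j$ and $\psi$ is at most $n^{-1/3}$. Put $\eta=h_2^{1/2}$ and $\eta_\pm=\tan(\arcsin\eta\pm n^{-1/3})$. By (14), $\eta_\pm\sim\eta$ and $(\eta_+/\eta_-)^{d_2}\to1$. Define

$$s_\pm(u)=\{h^2-(u\mp2\eta h)_+^2\}_+^{1/2},\qquad\mathcal A_\pm=\{|\mu|+\tau\le s_\pm(R),\ \|W_\perp\|\le\eta_\pm\tau\}.$$

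Pairs of positive weight, and pairs in $\mathcal A_\pm$, have $\|W_\perp\|\le2\eta h$. This is $o(\rho)$ by (11). By the triangle inequality, every pair in $\mathcal A_-$ has positive weight, and every pair of positive weight is in $\mathcal A_+$, up to null events.

*Step 2: the coordinates along the axis.* We have $P(\mathcal A_\pm\mid Z)=H_\pm\{s_\pm(R)\}$, where $H_\pm(s)=P(|\mu|+\tau\le s,\ \|W_\perp\|\le\eta_\pm\tau)$. The density of $(\mu,\tau)$ is positive and continuous. So, for some $c_x>0$ and uniformly in $0<s\le h$,

$$H_\pm(s)=\{c_x+o(1)\}\,s^2\int_0^1(1-w)\,G(\eta_\pm sw)\,dw, \tag{16}$$

where $w$ represents $\tau/s$.

By Lemma 1, $G(\eta_\pm sw)/w^{k-1}$ is nondecreasing in $w$ for some real $k\asymp d_2$. The normalized integrand therefore stochastically dominates the Beta$(k,2)$ law. That law has distribution function $t^k\{1+k(1-t)\}\le2t^{k/2}$. Hence, for $0<t\le1$ and $0<s\le h$,

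$$P(|\mu|+\tau\le s,\ \tau\le ts,\ \|W_\perp\|\le\eta_+\tau)\le3t^{cd_2}H_+(s). \tag{17}$$

The same domination shows that at least half of each integral in (16) comes from $w\ge1/2$. On that range we compare the integrands by Lemma 1. For fixed $c>0$, this gives

$$H_+(s)\le C(s/s')^{Cd_2}H_-(s'),\qquad ch\le s'\le s\le h. \tag{18}$$

If $N$ is slowly varying, it gives, uniformly in $ch\le s\le h$,

$$\log\{H_\pm(s)/H_-(h)\}=d_2\log(s/h)+o(d_2). \tag{19}$$

Put $p=P(\mathcal A_-)$. We have $s_-(\rho/4)^2\ge h^2-\rho^2/4$ and $d_2\rho^2/h^2=D$. So (18) and Lemma 1 yield

$$p\ge F(\rho/4)\,H_-\{s_-(\rho/4)\}\ge e^{-CD}F(\rho)H_+(h). \tag{20}$$

By (14) and (16), $p=n^{-o(1)}$.

*Step 3: passage to the sample.* The number of pairs in $\mathcal A_-$ has mean $n(n-1)p$ and variance at most $4n^3p$. It therefore equals $\{1+o_p(1)\}n^2p$, and (4) is well defined with probability tending to 1. By Assumption 1(d) and Markov's inequality, for nonnegative functions $q_n$,

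$$\hat E\,q_n(X_{i_1},X_{i_2})=O_p\big[p^{-1}E\{q_n(X_1,X_2)I(\mathcal A_+)\}\big]. \tag{21}$$

Call an event *negligible* if its intersection with $\mathcal A_+$ has probability $o(p)$. By (21), most pairs avoid a negligible event.

*Step 4: part* (a). On $\mathcal A_+$, put $U=(h^2-\tau^2)^{1/2}$. Then $R\le U+2\eta h$ and $|\mu|\le h-\tau\le U$. So each curve is within $3U+4\eta h$ of its pole. For $1\le t<h/\rho$, (17), (20) and Lemma 1 give

$$\begin{aligned}P(\mathcal A_+,\ t\rho\le U\le2t\rho)&\le3F(3t\rho)\,(1-t^2\rho^2/h^2)^{cd_2}H_+(h)\\&\le p\exp\{CD\log(3t)-ct^2D\}.\end{aligned}$$

Sum over $t=2^it_0$, $i\ge0$, with $t_0$ a large constant. We obtain $E\{UI(\mathcal A_+,U>t_0\rho)\}=o(p\rho)$. In view of (21), this proves the first assertion, and it shows that $\{U>t_0\rho\}$ is negligible.

Next, for $0<c_1<1$,

$$P(\mathcal A_+,\ R\le c_1\rho)\le F(c_1\rho)H_+(h)\le c_1^{cD}e^{CD}p,$$

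$$P(\mathcal A_+,\ \tau\le c_1h)\le3F(2h)\,c_1^{cd_2}H_+(h)\le c_1^{cd_2}e^{Cd_2}p .$$

The last inequality uses $F(2h)\le F(\rho)(2h/\rho)^{CD}$ and $D\log(2h/\rho)\le2d_2$. Both events are negligible when $c_1$ is small. So, outside a negligible event, $\tau\ge c_1h$ and

$$c_1\rho\le R\le\min\{C\rho,\ (1-c)h\}. \tag{22}$$

This completes the proof of (a).

We record one more consequence. On the range (22), $s_-(R)\ge ch$ and $s_+(R)^2-s_-(R)^2=o(\rho^2)$. By (18), $H_+\{s_+(R)\}\le e^{o(D)}H_-\{s_-(R)\}$ there. By (17), the event $\{\tau\le(1-\epsilon)s_+(R)\}$ is therefore negligible. Hence, for each $\epsilon>0$, most pairs satisfy

$$|\mu|\le\epsilon h,\qquad|\tau^2+R^2-h^2|\le\epsilon h^2. \tag{23}$$

*Step 5: part* (b). It suffices to consider subsequences on which $\rho^2/h^2\to\kappa\in[0,1]$. By (11) and slow variation, $d_1/d_2\to\kappa$. If $\kappa=0$, the result follows from (a). Suppose that $\kappa>0$. For fixed $0<u<u'<1$, Lemma 1 and (19) give

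$$\begin{aligned}P(\mathcal A_+,\ uh\le R\le u'h)&\le F(u'h)H_+\{s_+(uh)\}\\&=F(h)H_-(h)\exp\big[d_2\{\kappa\log u'+\tfrac12\log(1-u^2)+o(1)\}\big].\end{aligned}$$

The function $\kappa\log u+\frac12\log(1-u^2)$ has a unique maximum, at $u_*=\{\kappa/(1+\kappa)\}^{1/2}$. Also $p\ge F(u_*h)H_-\{s_-(u_*h)\}$, which has the same form with $u=u'=u_*$.

Cover the values of $R/h$ allowed by (22), apart from a neighborhood of $u_*$, by finitely many short intervals. Each interval gives a negligible event. So, for most pairs, $R/h$ is close to $u_*$. By (23), $R/\tau$ is then close to $\kappa^{1/2}$ and $\mu/h$ is close to zero. ∎

### 5.3. Proof of Theorem 2

Write $\hat E(\varepsilon_{i_1}-\varepsilon_{i_2})=\sum_iw_i\varepsilon_i$, where the $w_i$ depend only on the predictors. We have $\sum_i|w_i|\le2$, and $\max_i|w_i|=O_p\{(np)^{-1}\}$ by Step 3. So this sum is $O_p\{(np)^{-1/2}\}$.

Also $\hat\xi_{i_1i_2}=2\tau+O(n^{-1/3}h)$ for all pairs of positive weight. Using (14), we conclude that for every Hölder $g$,

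$$\hat\gamma_{xj}=\frac{\hat E\{g(X_{i_1})-g(X_{i_2})\}}{2\hat E\tau}+O_p(n^{-1/4}),\qquad P(ch\le\hat E\tau\le h)\to1. \tag{24}$$

By (11) and (14), $n^{-1/4}=o(\rho^\alpha/h)$.

By Theorem 1(a) and Jensen's inequality, the numerator in (24) is $g(x+h\psi)-g(x-h\psi)+O_p(\rho^\alpha)$. Moreover, $\hat E\tau=h+O_p(\rho)$. The ratio therefore differs from the central difference by $O_p(\rho^\alpha/h+h^\alpha\rho/h^2)$. Since $\rho\le h$, this proves (a).

For (b), and for Theorem 3, we transfer Lemma 2 to the pairs.

**Lemma 3.** *Choose $C_0$ in (15) for the range (22). Given $\epsilon>0$, let $\delta$ be sufficiently small. For any deterministic sequence of 1-Lipschitz functions $f_n$, most pairs satisfy*

$$\min_{\lambda\in\Lambda_n}|f_n(Z)-E_\lambda f_n(Z)|\le\epsilon\rho .$$

*Proof.* Let $S_\lambda$, with $\lambda\in\Lambda_n$, be a shell that meets (22). If $R,R'$ are two radii in this shell, then $s_-(R')\ge ch$ and $s_+(R)^2-s_-(R')^2\le C\delta\rho^2$. By (18),

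$$\sup_{S_\lambda}P(\mathcal A_+\mid Z)\le Ce^{C\delta D}\inf_{S_\lambda}P(\mathcal A_-\mid Z)\le Ce^{C\delta D}p/P(S_\lambda).$$

Lemma 2 now gives

$$P\{\mathcal A_+,\ S_\lambda,\ |f_n(Z)-E_\lambda f_n(Z)|>\epsilon\rho\}\le Cp\exp\{(C\delta-c\epsilon^2)D\}.$$

The constants do not depend on $\delta$. So this is $o(p)$ when $\delta$ is small, and the number of shells is bounded. ∎

Let $\Pi_k$ be the projection on the span of $\psi_1,\dots,\psi_k$. For fixed $k$,

$$E_\lambda\|\Pi_k(Z-x_\perp)\|=O(\lambda^{-1/2})=o\{r(\lambda)\}.$$

Choose $k_n\to\infty$ so slowly that this expectation, with $k=k_n$, is $o(\rho)$ uniformly in $\lambda\ge\lambda_n/C_0$. By Lemma 3 and (22), there are constants $0<3c_2\le C_2$ such that most pairs satisfy

$$\|(I-\Pi_{k_n})(Z-x_\perp)\|\ge3c_2\rho_n,\qquad R\le C_2\rho_n .$$

For $z\perp\psi$ and real $t$, define

$$q(z)=\sup_n\big[\min\{\|(I-\Pi_{k_n})z\|-c_2\rho_n,\ 2C_2\rho_n-\|z\|\}\big]_+,$$

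$$g(x+t\psi+z)=\operatorname{sign}(t)\min\{|t|,q(z)\}^\alpha .$$

The function $q$ is 1-Lipschitz and $q(0)=0$. So $g$ is $\alpha$-Hölder and vanishes on the axis.

Fix $z\ne0$. The $n$th term of $q$ can be positive at a multiple of $z$ only if $\|(I-\Pi_{k_n})z\|>c_2\|z\|/(2C_2)$. This holds for finitely many $n$, and each term vanishes near the origin. Hence $g$ vanishes on an initial segment of every ray from $x$. In particular, its Gâteaux derivative at $x$ is zero.

Since $g$ is nondecreasing in $t$, every pair of positive weight has $g(X_{i_1})-g(X_{i_2})\ge-(4\eta h)^\alpha=-o(\rho^\alpha)$. For most pairs, $q(Z-x_\perp\pm W_\perp)\ge c_2\rho$. By (23), most pairs also have $\mu+\tau\ge ch$ and $\mu-\tau\le-ch$. For such pairs $g(X_{i_1})-g(X_{i_2})\ge c\rho^\alpha$. Now (24) proves (b). The final assertion follows from (a) and (b). ∎

### 5.4. Proof of Theorem 3

For the positive assertions we may take $g$ to be 1-Lipschitz. With $v=1/2$, define

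$$f_s(z)=g\{(x_j+s)\psi+z\},\qquad e(x,\lambda,s)=|E_\lambda f_s(Z)-g(x+s\psi)|.$$

**Lemma 4.** *There are functions $T_{\lambda,s}$ such that*

$$e(x,\lambda,s)\le\Big\{\sum_k\frac{x_k^2}{(1+\lambda\theta_k)^2}\Big\}^{1/2}+|T_{\lambda,s}(x)|,\qquad P\{|T_{\lambda,s}(X_0)|>y\}\le2e^{-\lambda y^2/4}.$$

*Proof.* Let $x=X_0$, and condition on $x_j$, which is independent of $x_\perp$. Given $x$, draw $Z$ from $P_\lambda$. Put $a_k'=\{(1+a_k)/2\}^{1/2}\in[a_k,1]$, and define $Z_k'=Z_k+(a_k'-a_k)x_k$ for $k\ne j$. Then $\|Z'-Z\|$ is at most the first term in the claimed bound. We may thus take $T_{\lambda,s}(x)=E\{f_s(Z')\mid x\}-f_s(x_\perp)$.

Unconditionally, $Z_k'$ has variance $\theta_k\{a_k'^2+(1-a_k)/2\}=\theta_k$. Hence $Z'+x_\perp$ and $\Delta=(Z'-x_\perp)/2$ are independent. The coordinates of $\Delta$ are independent, with variances $\theta_k(1-a_k')/2\le1/(2\lambda)$.

Given $Z'+x_\perp$, the difference $f_s(Z')-f_s(x_\perp)$ is an odd, 2-Lipschitz function of $\Delta$. By (10), its moment generating function is at most $\exp(t^2/\lambda)$. Jensen's inequality gives the same bound for $T_{\lambda,s}(X_0)$, and the tail bound follows. ∎

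*Sufficiency in* (a). Fix $\epsilon>0$, and take a rational $\delta$ as in Lemma 3, for curves with $\ell=1$. Let $e_n(x)$ be the maximum of $e(x,\lambda,s)$ over $\lambda\in\Lambda_n$ and $s\in\epsilon h\mathbb Z\cap[-h,h]$. This is a maximum of boundedly many terms.

Let $x$ be a regular curve with $\ell=1$ at which $\gamma_{xj}$ exists. Apply Lemma 3 to each $f_s$. For most pairs, $g(X_{i_1})$ and $g(X_{i_2})$ are then within $e_n(x)+4\epsilon h$ of $g\{x+(\mu+\tau)\psi\}$ and $g\{x+(\mu-\tau)\psi\}$, respectively. The last two values differ by $2\tau\gamma_{xj}+o(h)$. The remaining pairs contribute $o_p(h)$ to the numerator in (24). Therefore

$$|\hat\gamma_{xj}-\gamma_{xj}|\le C\{e_n(x)/h+\epsilon\}+o_p(1), \tag{25}$$

where $C$ does not depend on $\epsilon$.

By Lemma 4, $Ee_n(X_0)=O(\omega_n+\lambda_n^{-1/2})$. By (11), $\lambda_n^{-1/2}=o(h)$. If $\omega_n=o(h)$, consistency follows from (25) by dominated convergence, on letting $\epsilon\to0$.

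*Part* (b). Fix a rational $\delta>0$ and an integer $L$, and let $\lambda=(1+\delta)^i$. By Lemma 4,

$$P\{|T_{\lambda,s}(X_0)|>r(\lambda)/L\}\le2\exp\{-N(\lambda)/(4L^2)\},$$

which is summable in $i$. Apply the Borel–Cantelli lemma to the $2L^2+1$ multiples $s$ of $r(\lambda)/L$ with $|s|\le Lr(\lambda)$. Note also that $e(x,\lambda,s)$ is 2-Lipschitz in $s$, and that the first term in Lemma 4 is $o\{r(\lambda)\}$, by (12) and slow variation. We conclude that almost every $x$ satisfies

$$\sup_{|s|\le Lr(\lambda)}e(x,\lambda,s)=o\{r(\lambda)\},\qquad\lambda=(1+\delta)^i\to\infty,$$

for all rational $\delta>0$ and all $L$. The exceptional set does not involve the bandwidths.

Take such an $x$, regular with $\ell=1$, at which $\gamma_{xj}$ exists. Along subsequences with $\rho\asymp h$, we have $e_n(x)=o(h)$, and (25) gives consistency. Along subsequences with $\rho=o(h)$, Theorem 2 gives it. This proves (b).

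Necessity in (a) rests on the next lemma. It adapts an idea that goes back to Preiss (1981). On a large block of comparable eigenvalues, most points of a small ball around a typical curve have an atypically small norm.

**Lemma 5.** *Let $h\to0$ and $\lambda_n$ be sequences with $N'(\lambda_n)\asymp r(\lambda_n)^2\asymp h^2$, and let $C_0>1$. There exist $\kappa>0$, numbers $b_n\asymp h$, uniformly Lipschitz functions $f_n(y)$ depending only on $y_\perp$, and a Lipschitz $g$, with the following properties along a subsequence.*

(i) *For almost every $x$ and either choice of $Z$ in Section 5.1, $E_\lambda f_n(Z)\le(1-4\kappa)b_n$ for all large $n$ and all $\lambda\in[\lambda_n/C_0,C_0\lambda_n]$.*

(ii) *There are sets $\mathcal B_n$ with $P(X_0\in\mathcal B_n)\ge1/8$ such that, for $x\in\mathcal B_n$, $g$ vanishes on the axis through $x$, and $g(y)-(\kappa b_n/h)y_j$ is constant on*

$$\{y:\ \|y-x\|\le h,\ f_n(y)\le(1-3\kappa)b_n\}.$$

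*Proof.* At $\lambda=\lambda_n$ we have $\sum_ka_k(1-a_k)=\lambda_nN'(\lambda_n)\ge cN(\lambda_n)$. The indices with $\lambda_n\theta_k>L$ contribute at most $N(\lambda_n)/L$ to this sum. Those with $\lambda_n\theta_k<1/L$ contribute at most $2N(L\lambda_n)/L\le2AL^{b-1}N(\lambda_n)$. So, for a large fixed $L$, the interval of integers $I_n=\{k:1/L\le\lambda_n\theta_k\le L\}$ satisfies

$$cN(\lambda_n)\le|I_n|\le\max I_n\le(1+L)N(\lambda_n).$$

It does not contain $j$ when $n$ is large. Put

$$b_n^2=|I_n|/\lambda_n,\qquad f_n(y)=\Big\{\sum_{k\in I_n}\frac{y_k^2}{\lambda_n\theta_k}\Big\}^{1/2}.$$

Then $b_n\asymp h$, and $f_n$ is $L^{1/2}$-Lipschitz.

Let $x$ be regular with $\ell=1$. Summation by parts gives $\sum_{k\in I_n}w_k(x_k^2/\theta_k-1)=o(|I_n|)$, uniformly over nonincreasing weights $w_k\in[0,1]$. Hence $f_n(x)/b_n\to1$, and

$$\begin{aligned}E_\lambda f_n(Z)^2&=\lambda_n^{-1}\sum_{k\in I_n}\{a_k^2x_k^2/\theta_k+v(1-a_k)\}\\&\le\lambda_n^{-1}\sum_{k\in I_n}\{1-a_k(1-a_k)\}+o(b_n^2).\end{aligned}$$

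For $k\in I_n$ and $\lambda$ in the stated range, $a_k(1-a_k)$ is bounded away from zero. This proves (i) for a small $\kappa$.

Define

$$g_n(y)=\min\big[\{(1-2\kappa)b_n-f_n(y)\}_+,\ \kappa b_n\big]\,\{1+\operatorname{dist}(y_j/h,\,8\mathbb Z)\}.$$

These functions are uniformly Lipschitz, and $0\le g_n\le5\kappa b_n$. Let $\mathcal E_n=\{x:f_n(x)\ge(1-\kappa)b_n\}$. Choose a subsequence so sparse that $\sum_nP(X_0\notin\mathcal E_n)\le1/16$, and that

$$L^{1/2}h(n')\le\kappa b_n,\qquad5b_{n'}\le b_n\qquad\text{whenever }n'>n.$$

Put $g=\sup_ng_n$, the supremum being over this subsequence. Then $g$ is Lipschitz.

Let $\mathcal B_n$ consist of the curves $x\in\bigcap_{n'}\mathcal E_{n'}$ with $x_j/h\in[1,3]+8\mathbb Z$. The last condition has probability tending to $1/4$. So $P(X_0\in\mathcal B_n)\ge1/8$ for large $n$.

Let $x\in\mathcal B_n$. Every $g_{n'}$ vanishes on the axis through $x$. Those with $n'<n$ vanish on the whole ball of radius $h(n)$ about $x$, and those with $n'>n$ are at most $\kappa b_n$. On the set displayed in (ii) we therefore have $g(y)=\kappa b_n\{1+\operatorname{dist}(y_j/h,8\mathbb Z)\}$. On that ball this is an affine function of $y_j$ with slope $\kappa b_n/h$. ∎

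*Necessity in* (a). Suppose that $\omega_n\ge ch$ along a subsequence. Since $\omega_n\le\rho\le h$, Lemma 5 applies there, with $C_0$ from Lemma 3. By (i) and Lemma 3, for almost every $x$, most pairs have $f_n\le(1-3\kappa)b_n$ at both curves. By (ii), (24) and dominated convergence,

$$I(X_0\in\mathcal B_n)\,(\hat\gamma_{X_0j}-\kappa b_n/h)\to0\qquad\text{in probability}.$$

But $\gamma_{X_0j}=0$ almost surely on $\{X_0\in\mathcal B_n\}$, and $\kappa b_n/h$ is bounded away from zero. ∎

### 5.5. Proof of Theorem 4

Now take $Z=X$, and define $\lambda_n$ by $r(\lambda_n)=h$. Choose $C_0$ in (15) for the range $h/2\le R\le h$. Since $N'(\lambda)\asymp r(\lambda)^2$, Lemma 5 applies. Take $g$ and the subsequence from that lemma, and fix a regular $x$ with $\ell=1$.

By Lemma 1, $F(h/2)\le e^{-cd(h)}F(h)$. Each shell that meets the range has probability at most $F\{(1+3\delta)h\}\le e^{C\delta d(h)}F(h)$. For small $\delta$, Lemmas 2 and 5(i) therefore give

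$$P\{f_n(X)>(1-3\kappa)b_n\mid R\le h\}\le Ce^{-cd(h)}. \tag{26}$$

Since $d(h)\asymp h^{-2/(a-1)}$, this is smaller than every power of $h$.

Let $\Sigma$ be the covariance matrix of the first $J$ coordinates of $X$, given $R\le h$. We claim that its smallest eigenvalue is at least $h^{C}$ for some $C$. Let $u$ be a unit vector in the span of $\psi_1,\dots,\psi_J$. Condition also on the projection of $X$ orthogonal to $u$. Then $\langle X,u\rangle$ has a density on a chord of the ball, and the logarithmic derivative of this density is at most $(\|x\|+1)/\theta_J$ in absolute value.

By Lemma 1, $R\le h\{1-c/d(h)\}$ with conditional probability at least $1/2$, if $c$ is small. In that case the chord has length at least $ch/d(h)$. On such a chord the density is $O\{d(h)/h+\theta_J^{-1}\}$, which is bounded by a power of $1/h$. A density bounded by $L$ has variance at least $1/(12L^2)$. This proves the claim.

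By (13), $h=n^{-o(1)}$ and $nF(h)=n^{1-o(1)}$. The sample version of $\Sigma$, computed from the curves in the ball, is within $O_p[\{nF(h)\}^{-1/2}]$ of $\Sigma$ in Frobenius norm. By Assumption 1(d), the kernel-weighted version $\hat\Sigma$ therefore satisfies $\|\hat\Sigma^{-1}\|=O_p(h^{-C})$.

Let $x\in\mathcal B_n$. On the ball, $g(y)$ is the sum of an affine function of $y_j$ with slope $\kappa b_n/h$ and a bounded residual. The residual vanishes outside the event in (26). Weighted least squares reproduces the affine part exactly.

The squared contribution of the residual to $\tilde\gamma_{xj}$ is at most $\|\hat\Sigma^{-1}\|$ times its weighted mean square. By (26), this is $O_p(h^{-C}e^{-cd(h)})$. The contribution of the errors has conditional variance $O_p[h^{-C}/\{nF(h)\}]$. Both bounds tend to zero. By dominated convergence,

$$I(X_0\in\mathcal B_n)\,(\tilde\gamma_{X_0j}-\kappa b_n/h)\to0\qquad\text{in probability},$$

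and the theorem follows from Lemma 5(ii). ∎
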